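# When Is the Euler Flow Matching Map Invertible? A Sharp Step-Size Criterion and a Characterization of Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching importance sampling quasi-Monte Carlo (FM-ISQMC) weights each point by the absolute Jacobian determinant of an Euler-discretized flow. These weights presuppose that the Euler map is invertible. For the exact velocity field in dimension $d\ge2$, we determine all sources and time grids for which this holds for every target. Each source has an explicit index $\beta\in[0,\infty]$. Invertibility and unbiasedness both hold exactly when every step after the first increases $\log(t/(1-t))$ by at most $\log(1+1/\beta)$. The index is finite if and only if the source is a log-Lipschitz perturbation of a Gaussian, and it is then comparable to the squared size of the perturbation, with dimension-free constants. In particular, only Gaussian sources allow a grid that reaches $t=1$, and no grid works for a logistic or Student source. The resulting bias persists for all sufficiently accurate learned fields. For the logistic source, the Euler map can be at least $d!$-to-one on nearly the whole unit cube.

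## 1. Introduction

A standard way to compute an expectation under a complicated density $\pi$ on $\mathbb R^d$ is to pull it back to the unit cube through a transport map. Randomized quasi-Monte Carlo (RQMC) points can then improve considerably on the Monte Carlo rate [1, 2]. The map need not reproduce $\pi$, because importance weights correct the mismatch. The usual formula for the weights does require the map to be one-to-one.

Flow matching [3, 4] supplies such maps by integrating a regressed velocity field. Zeng and Chen [5] combined a logistic source, Euler steps and Jacobian weights into the FM-ISQMC estimator. Chen and Yu [6] treated a Gaussian source. Both papers develop an error analysis for diffeomorphisms and then verify growth conditions for the Euler map, but those conditions do not imply injectivity. The familiar sufficient condition, that the step size times the Lipschitz constant be less than one [7], depends on the target. For the exact field of a compactly supported target, it always fails at a step ending at $t=1$.

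For a Gaussian source no such condition is needed. The posterior mean is then injective for every nondegenerate prior [8], and the exact Euler steps are globally injective [9, 10]. Much less is known for other sources. Zhou, Zheng, Chen and Li [10] identify the possible loss of injectivity as a main obstacle in their sampling theory, and they bypass it by proving injectivity on a set of high probability. The closest characterization is due to Gribonval and Nikolova [11]. They show that the posterior mean under additive noise is a proximity operator for every prior exactly for log-concave noise when $d=1$, and exactly for white Gaussian noise when $d\ge2$. A proximity operator is the gradient of a convex function wherever it is smooth, so their result does not decide injectivity. Log-Lipschitz perturbations have appeared in a different role, as a class of targets with Lipschitz heat flow maps [12].

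In this paper we ask for which sources and time grids a perfectly trained field gives a valid importance sampler, whatever the target.

We make three contributions. First, we prove a rigidity theorem for general sources $e^{-V}$ (Theorem 10). If some step has nonnegative Jacobian determinant for all targets, then $\nabla V$ stays at bounded distance from a positive definite linear map. The theorem also gives the critical step size exactly. Second, we show that the same threshold governs global invertibility of the Euler map and unbiasedness of FM-ISQMC (Theorem 12). This characterizes Gaussian sources by injectivity alone. Third, we show that for the logistic source of [5] the folding can affect nearly all points and have $d!$ sheets (Theorem 15).

Section 2 collects background, and Section 3 introduces the Euler map. Section 4 proves the rigidity theorem, which Section 5 applies to the transport map. Section 6 works out examples, and Section 7 concludes.

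## 2. Background

### 2.1. Transport map and importance sampling

Let $G:(0,1)^d\to\mathbb R^d$ be a $C^1$ diffeomorphism, let $T:\mathbb R^d\to\mathbb R^d$ be $C^1$, and put $\tau=T\circ G$. For marginally uniform points $u_1,\dots,u_n$, such as a scrambled net, the estimator of [5] is
$$
\hat I_n(f)=\frac1n\sum_{i=1}^n f(\tau(u_i))\,\pi(\tau(u_i))\,|\det J_\tau(u_i)|. \tag{1}
$$
Let $m_T(y)$ be the number of preimages of $y$ under $T$. For $f\ge0$, the area formula gives
$$
\mathbb E\,\hat I_n(f)=\int f(y)\,\pi(y)\,m_T(y)\,dy. \tag{2}
$$
We call the estimator *unbiased for $\pi$* if (2) equals $\int f\pi$ for all nonnegative $f\in C_c^\infty$. This is equivalent to $m_T=1$ $\pi$-almost everywhere, and it then gives unbiasedness for every $f\in L^1(\pi)$.

### 2.2. Brouwer degree

We use the following standard facts [13]. Let $U$ be an open ball, $F:\overline U\to\mathbb R^d$ continuous, and $y\notin F(\partial U)$. If $\deg(F,U,y)\ne0$, then $y\in F(U)$.

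- **(D1)** If $F$ is $C^1$, almost every $y$ is a regular value. At a regular value the degree is the sum of $\operatorname{sign}\det J_F$ over the preimages.
- **(D2)** If $U$ is centered at $0$ and $x\cdot(F(x)-y)>0$ on $\partial U$, the degree is one. Hence a continuous map of the form $cx+O(1)$, with $c>0$, is onto $\mathbb R^d$.
- **(D3)** Suppose $F$ is a diffeomorphism near $\overline U$, $y\in F(U)$, and $|F-y|\ge\delta$ on $\partial U$. If $F'$ is continuous and $\sup_{\overline U}|F'-F|+|y'-y|<\delta$, then $y'\in F'(U)$.

### 2.3. Flow matching

Let $X_0\sim p_0$ and $Z\sim\pi$ be independent, and put $X_t=(1-t)X_0+tZ$. For $0\le t<1$, the minimizer of the flow matching loss is
$$
v(x,t)=\frac{D_t(x)-x}{1-t},\qquad
D_t(x)=\mathbb E[Z\mid X_t=x]=\frac{\int z\,p_0\!\left(\frac{x-tz}{1-t}\right)\pi(dz)}{\int p_0\!\left(\frac{x-tz}{1-t}\right)\pi(dz)}. \tag{3}
$$

## 3. Euler transport maps for flow matching

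The following assumption holds throughout.

**Assumption 1.** The dimension is $d\ge2$. The source $p_0=e^{-V}$ is a probability density with finite first moment, and $V\in C^1(\mathbb R^d)$. We write $S=\nabla V$.

Let $\mathcal P$ be the class of $C^\infty$ probability densities $\pi$ for which $\Omega_\pi=\{\pi>0\}$ is bounded and convex. These targets satisfy the decay assumption of [5] with every exponent.

A *grid* is a sequence $0=t_0<t_1<\dots<t_N\le1$ with $N\ge2$. Early stopping is thus allowed. The Euler steps are
$$
\tau^k(x)=x+(t_{k+1}-t_k)\,v(x,t_k)=\frac{1-t_{k+1}}{1-t_k}\,x+\frac{t_{k+1}-t_k}{1-t_k}\,D_{t_k}(x),
$$
and the Euler map is $T=\tau^{N-1}\circ\dots\circ\tau^0$. The step $\tau^0$ is an invertible affine map. For compactly supported $\pi$ all steps are $C^1$, and those with $t_{k+1}<1$ are onto by (D2).

For a compactly supported probability measure $\mu$, put
$$
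C_\mu=\mathbb E_\mu[X\,S(X)^\top]-\mathbb E_\mu[X]\,\mathbb E_\mu[S(X)]^\top .
$$
Differentiating (3) gives $J_{D_t}(x)=C_\mu/t$, where $\mu$ is the law of $X_0$ given $X_t=x$. As in [10], it follows that for $1\le k<N$,
$$
J_{\tau^k}(x)=\frac{t_{k+1}-t_k}{t_k(1-t_k)}\,(\gamma_kI+C_\mu),\qquad
\gamma_k=\frac{t_k(1-t_{k+1})}{t_{k+1}-t_k}. \tag{4}
$$
Step $k$ increases $\log(t/(1-t))$ by $\log(1+1/\gamma_k)$. Small steps correspond to large $\gamma_k$, and a step ending at $1$ has $\gamma_k=0$.

When $d=1$, convexity of $V$ gives $C_\mu\ge0$. When $d\ge2$, the matrix $C_\mu$ need not be symmetric, and convexity only guarantees a nonnegative trace.

## 4. Rigidity analysis for general sources

### 4.1. Definitions

**Definition 2.** A number $\gamma\in[0,\infty)$ is *safe* if $\det(\gamma I+C_\mu)\ge0$ for every finitely supported probability measure $\mu$.

In this section, for a pair of points $x,y$ we write
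$$z=x-y,\qquad s=S(x)-S(y).$$
For a symmetric positive definite matrix $A$, put $|z|_A=(z\cdot Az)^{1/2}$ and
$$
b(A)=\frac18\,\sup_{x,y}\Big(|z|_A\,|s|_{A^{-1}}-z\cdot s\Big)\in[0,\infty].
$$
Note that $b(\kappa A)=b(A)$ for $\kappa>0$.

**Definition 3.** The source is a *log-Lipschitz perturbation of a Gaussian* if $Q(x)=S(x)-Ax$ is bounded for some symmetric positive definite $A$. Such an $A$ is unique, and we set
$$
\beta=b(A),\qquad \omega=\sup_{x,y}|Q(x)-Q(y)|_{A^{-1}}.
$$
For all other sources we set $\beta=\infty$. We call $\beta$ the *folding index*.

Replacing $X_0$ by $A^{1/2}X_0$ replaces $z$, $s$ and $C_\mu$ by $A^{1/2}z$, $A^{-1/2}s$ and $A^{1/2}C_\mu A^{-1/2}$. We refer to this as normalizing $A=I$. Since $d\ge2$,
$$\min_{|\theta|=1}(\theta\cdot z)(\theta\cdot s)=\tfrac12(z\cdot s-|z||s|).$$
Consequently
$$
b(A)\le\gamma\iff (A\theta\cdot z)(\theta\cdot s)\ge-4\gamma\,\theta\cdot A\theta\quad\text{for all }\theta,x,y. \tag{5}
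$$
For $x\ne y$, put $\kappa(x,y)=|s|/|z|$. The identity $|s-\kappa(x,y) z|^2=2\kappa(x,y)(|z||s|-z\cdot s)$ shows that
$$
b(I)\le\gamma\ \Longrightarrow\ |s-\kappa(x,y)\,z|\le4\sqrt{\gamma\,\kappa(x,y)}. \tag{6}
$$

### 4.2. Perturbations of a Gaussian

**Proposition 4 (Size of the index).** For a log-Lipschitz perturbation of a Gaussian,
$$\omega^2/64\le\beta\le\omega^2/16.$$
In particular, $\beta=0$ exactly for Gaussian sources.

*Proof.* Normalize $A=I$. For a unit vector $\theta$,
$$(\theta\cdot z)(\theta\cdot s)=(\theta\cdot z)^2+(\theta\cdot z)\,\theta\cdot(Q(x)-Q(y))\ge-\omega^2/4.$$
By (5), this gives the upper bound.

For the lower bound, fix $x,y$ and a unit vector $\theta$, and choose a unit vector $e\perp\theta$. As $R\to\infty$ we have $\kappa(Re,x)\to1$. Taking the $\theta$-component in (6) for the pair $(Re,x)$ gives
$$
\big|\theta\cdot(Q(Re)-Q(x))-(1-\kappa(Re,x))\,\theta\cdot x\big|\le4\sqrt{\beta\,\kappa(Re,x)}.
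$$
The same holds with $y$ in place of $x$. Subtracting and letting $R\to\infty$ yields $|\theta\cdot(Q(x)-Q(y))|\le8\sqrt\beta$. ∎

**Proposition 5 (Covariance bound).** Let $\beta<\infty$. For every compactly supported probability measure $\mu$ and every $\theta\ne0$,
$$\theta\cdot A(\beta I+C_\mu)\theta\ge0.$$
The inequality is strict if the support of $\mu$ is convex with nonempty interior.

*Proof.* Normalize $A=I$ and $|\theta|=1$. Put $\xi(x)=\theta\cdot x$, $\sigma=\theta\cdot S$ and $c=\mathbb E_\mu\sigma$. The function $\sigma$ is unbounded above and below. If $p=\sigma(x)-c$ and $q=c-\sigma(y)$ are positive, then (5) gives
$$
\xi(y)-\xi(x)\le\frac{4\beta}{p+q}\le\frac\beta p+\frac\beta q .
$$
Hence some real number $r$ lies above all the numbers $\xi(y)-\beta/q$ and below all the numbers $\xi(x)+\beta/p$. This means that $(\xi-r)(\sigma-c)\ge-\beta$ on $\mathbb R^d$. Therefore
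$$\theta\cdot C_\mu\theta=\mathbb E_\mu[(\xi-r)(\sigma-c)]\ge-\beta.$$

Now let the support be convex with nonempty interior. The continuous function $\sigma-c$ vanishes at some point of the support, so the inequality is strict when $\beta>0$. When $\beta=0$, Proposition 4 shows that $C_\mu$ is the covariance matrix of $\mu$, which is positive definite. ∎

### 4.3. Consequences of one safe value

We now prove the converse in four steps. The first turns the determinant condition into a separation property.

We use integrability in the following form. Fix a unit vector $\theta$ and put $\sigma=\theta\cdot S$. On almost every line $x+\mathbb R\theta$, the positive function $e^{-V}$ is integrable. On such a line,
$$
\sigma(x+\lambda\theta)>0\ \text{ along some sequence }\lambda\to+\infty,\qquad
\sigma(x+\lambda\theta)<0\ \text{ along some sequence }\lambda\to-\infty. \tag{7}
$$
In particular, $\inf\sigma<0<\sup\sigma$.

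**Proposition 6 (Separation).** Let $\gamma$ be safe, let $|\theta|=1$, and let $\inf\sigma<c<\sup\sigma$. There are a unit vector $a_c$ and a number $r_c$ such that
$$
(a_c\cdot x-r_c)(\sigma(x)-c)\ge-\gamma\,a_c\cdot\theta\qquad\text{for all }x. \tag{8}
$$

*Proof.* Define
$$
M_x=\begin{pmatrix}1&S(x)^\top\\ x&xS(x)^\top+\gamma I\end{pmatrix},\qquad
w=\begin{pmatrix}-c\\ \theta\end{pmatrix},\qquad
g(x)=M_xw=(\sigma(x)-c)\begin{pmatrix}1\\x\end{pmatrix}+\gamma\begin{pmatrix}0\\ \theta\end{pmatrix}.
$$
For a finitely supported signed measure $\mu$, put $M_\mu=\sum_x\mu_xM_x$. If $\mu$ has total mass one, the Schur complement of the upper left entry is $\gamma I+C_\mu$. By homogeneity, $\det M_\mu\ge0$ for every nonnegative $\mu$.

It suffices to find $(r,a)\ne0$ with $(-r,a)\cdot g(x)\ge0$ for all $x$. This inequality is (8) up to normalization, and $a\ne0$ because $\sigma-c$ takes both signs.

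Suppose there is no such vector. Then the convex cone generated by the $g(x)$ is $\mathbb R^{d+1}$, and the vectors indexed by some finite set $F_0$ already generate it. For any finite $F\supset F_0$, write $-\sum_{x\in F}g(x)$ as a nonnegative combination of these vectors. This produces weights $\mu$ on $F$ with
$$
\mu_x>0\ \text{ for all }x\in F,\qquad M_\mu w=0. \tag{9}
$$

*Case $\gamma=0$.* By (7), the range of $S$ lies in no affine hyperplane. So some $d+1$ points have affinely independent images. After a small perturbation, the points are themselves affinely independent. Include them in $F$. Each $M_x$ has rank one, and the Cauchy–Binet formula gives
$$
\det M_\mu=\sum_{F'\subset F,\ |F'|=d+1}\Big(\prod_{x\in F'}\mu_x\Big)\det\Big(\sum_{x\in F'}M_x\Big).
$$
Every term is nonnegative, and the term of the chosen points is nonzero. This contradicts (9).

*Case $\gamma>0$.* Choose a line satisfying (7) that meets $\{\sigma>c\}$ if $c\ge0$, and meets $\{\sigma<c\}$ if $c<0$. On this line $\sigma-c$ takes both signs. It therefore contains a point $x_0$ with $\sigma(x_0)=c$ and two distinct points $x_i=x_0+\lambda_i\theta$ with $\sigma(x_i)\ne c$. Solve
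$$
\sum_{i=1}^2\nu_i(\sigma(x_i)-c)=0,\qquad \sum_{i=1}^2\nu_i\lambda_i(\sigma(x_i)-c)=-\gamma,\qquad \nu_0=1-\nu_1-\nu_2 .
$$
The signed measure $\nu=\sum\nu_i\delta_{x_i}$ satisfies $M_\nu w=0$. Since $\nu$ is supported on a line, $C_\nu$ has rank at most one. Thus $\gamma I+C_\nu$ has rank at least $d-1$, and $M_\nu$ has rank $d$.

Include $x_0,x_1,x_2$ in $F$. Some $d\times d$ minor of $M_\mu+\varepsilon M_\nu$ is a nonzero polynomial in $\varepsilon$. Replacing $\mu$ by $\mu+\varepsilon\nu$ for a suitable small $\varepsilon$, we keep (9) and make the rank of $M_\mu$ exactly $d$. Its adjugate is then $w\ell^\top$ for some $\ell\ne0$, so
$$\frac{\partial}{\partial\mu_x}\det M_\mu=\ell\cdot g(x).$$
This is negative for some $x\in F_0$. Slightly increasing that weight makes the determinant negative, a contradiction. ∎

**Proposition 7 (Directions at infinity).** Let $\gamma$ be safe.

1. For each unit vector $\theta$ there is a unique unit vector $a(\theta)$ such that
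$$
(a(\theta)\cdot z)(\theta\cdot s)\ge-4\gamma\,a(\theta)\cdot\theta\qquad\text{for all }x,y. \tag{10}
$$
The map $a$ is odd, continuous and onto the sphere, and $a(\theta)\cdot\theta>0$.
2. We have $|S(x)|\to\infty$ as $|x|\to\infty$.
3. There is an odd injective map $p$ of the sphere into itself such that
$$
\operatorname{sign}(a(\theta)\cdot e)=\operatorname{sign}(\theta\cdot p(e))\qquad\text{for all unit vectors }\theta,e. \tag{11}
$$
If pairs $(x_n,y_n)$ satisfy $|z_n||s_n|\to\infty$ and $z_n/|z_n|\to e$, then $s_n/|s_n|\to p(e)$.

*Proof.* (1) The vector $a_c$ in (8) does not depend on $c$. Indeed, suppose $c<c'$ and $a_c\ne a_{c'}$, and take $x_n=n(a_{c'}-a_c)$. Then $a_c\cdot x_n\to-\infty$ and $a_{c'}\cdot x_n\to+\infty$. So (8) gives $\limsup\sigma(x_n)\le c$ and $\liminf\sigma(x_n)\ge c'$, which is impossible.

Call the common vector $a$. If $\sigma(x)\ne\sigma(y)$, take $c=(\sigma(x)+\sigma(y))/2$ and add (8) at $x$ and at $y$. This gives (10). Evaluating (8) at a point where $\sigma=c$ gives $\gamma\,a\cdot\theta\ge0$, which covers the case $\sigma(x)=\sigma(y)$.

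By fixing $y$ arbitrarily, we see that any unit vector $a$ satisfying (10) has the properties
$$
a\cdot x_n\to+\infty\ \Rightarrow\ \sigma(x_n)\to\sup\sigma,\qquad
a\cdot x_n\to-\infty\ \Rightarrow\ \sigma(x_n)\to\inf\sigma. \tag{12}
$$
Testing two such vectors $a,a'$ on $x_n=n(a'-a)$ proves uniqueness. Uniqueness implies oddness and, by compactness of the sphere, continuity.

If $a\cdot\theta<0$, then (12) contradicts (7). If $a\cdot\theta=0$, choose $y$ with $\sigma(y)>0$. By (10), $\sigma>0$ on the half-space $\{a\cdot x>a\cdot y\}$. This half-space is a union of lines parallel to $\theta$, which again contradicts (7). So $a(\theta)\cdot\theta>0$. Hence $a$ is homotopic to the identity of the sphere, and it is onto.

(2) Put $H(\theta)=\sup_x\theta\cdot S(x)\in(0,\infty]$. The sets $U_e=\{\theta:a(\theta)\cdot e>0\}$, with $|e|=1$, form an open cover of the sphere. By (12), $\theta\cdot S(Re)\to H(\theta)$ as $R\to\infty$, for every $\theta\in U_e$.

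If $S(Re)$ has a finite limit point $q$, then $H(\theta)=\theta\cdot q$ on $U_e$. Otherwise $|S(Re)|\to\infty$, and every limit point $q$ of $S(Re)/|S(Re)|$ satisfies $\theta\cdot q\ge0$ on $U_e$. Since $U_e$ is open, this improves to
$$
\theta\cdot q>0\quad\text{on }U_e, \tag{13}
$$
so $H=\infty$ on $U_e$.

The sphere is connected because $d\ge2$. Thus either $H\equiv\infty$, or $H$ is locally, and hence globally, the restriction of a linear function. The second alternative contradicts $H>0$. Finally, if $|x_n|\to\infty$ and $x_n/|x_n|\to e$, then $a(e)\cdot x_n\to\infty$. So $e\cdot S(x_n)\to H(e)=\infty$.

(3) Let $p(e)$ be a limit point of $S(Re)/|S(Re)|$. If $a(\theta)\cdot e\ne0$, then (11) follows from (13) and oddness. If $a(\theta)\cdot e=0$, apply (10) with $x=Re$ and $y=\pm a(\theta)$. This bounds $\theta\cdot S(Re)$ on both sides, so $\theta\cdot p(e)=0$.

Relation (11) determines $p(e)$ and shows that $p$ is odd. Since $a$ is onto, it also shows that $p$ is injective. For the last claim, divide (10) by $|z_n||s_n|$. Any limit point $q$ of $s_n/|s_n|$ then satisfies $\theta\cdot q\ge0$ whenever $\theta\cdot p(e)>0$. This forces $q=p(e)$. ∎

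The next proof rescales $S$ and applies the parallelogram argument from the fundamental theorem of affine geometry.

**Proposition 8 (Linearity at large scales).** If $\gamma$ is safe, then $b(B)\le\gamma$ for some symmetric positive definite matrix $B$.

*Proof.* Extend $p$ by $p(z)=p(z/|z|)$. Being odd and injective on the sphere, $p$ sends linearly independent pairs to linearly independent pairs. For large $R$, define
$$
S_R(x)=\frac{S(Rx)-S(0)}{|S(Re_1)-S(0)|}.
$$
By Proposition 7, the denominator tends to infinity and $S_R(e_1)\to p(e_1)$. Also $S_R(0)=0$.

Let $R_n\to\infty$ and $x_n\to x\ne y$, and put $w_n=S_{R_n}(x_n)-S_{R_n}(y)$. Part 3 of Proposition 7 applies along every subsequence on which $|w_n|$ is bounded away from zero. Hence
$$
w_n=|w_n|\,p(x-y)+o(1+|w_n|). \tag{14}
$$

Suppose $S_R$ converges at two distinct points $y,y'$, and let $x$ lie off the line through them. Define $w_n'$ using $y'$. Then $w_n-w_n'=S_{R_n}(y')-S_{R_n}(y)$ converges, and
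$$
w_n-w_n'=|w_n|\,p(x-y)-|w_n'|\,p(x-y')+o(1+|w_n|+|w_n'|).
$$
The two directions on the right are linearly independent. So $|w_n|$ and $|w_n'|$ are bounded, and they converge to limits that do not depend on the sequences $R_n,x_n$. By (14), the same is true of $S_{R_n}(x_n)$.

Apply this first to $y=0$, $y'=e_1$ and $x=e_2$. Every point of $\mathbb R^d$ lies off one of the three lines through two of $0,e_1,e_2$. So there is a map $S_\infty$ with $S_{R_n}(x_n)\to S_\infty(x)$ whenever $R_n\to\infty$ and $x_n\to x$. This means that $S_\infty$ is continuous and $S_R\to S_\infty$ locally uniformly. By (14),
$$S_\infty(x)-S_\infty(y)\in[0,\infty)\,p(x-y).$$

For independent $x,y$, the vector $S_\infty(x+y)-S_\infty(x)-S_\infty(y)$ is a multiple of both $p(x)$ and $p(y)$, so it vanishes. By continuity $S_\infty$ is additive, and hence $S_\infty(x)=Bx$ for a matrix $B$. This matrix is symmetric, because $S_\infty$ is a locally uniform limit of gradients. Also $|Be_1|=1$.

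If $Bx=0$ for some $x\ne0$, then the nonzero vector $Be_1=B(e_1+x)$ is a multiple of the two independent vectors $p(e_1)$ and $p(e_1+x)$. This is impossible, so $B$ is invertible and $p(e)=Be/|Be|$. Now (11) gives $a(\theta)=B\theta/|B\theta|$. Thus $B$ is positive definite, and (10) is the condition in (5). ∎

The last step is a stability argument in the spirit of Hyers [14].

**Proposition 9 (Bounded remainder).** Suppose $b(B)\le\gamma<\infty$ and $|S(x)|\to\infty$ as $|x|\to\infty$. Then $S(x)-\kappa Bx$ is bounded for some $\kappa>0$.

*Proof.* Normalize $B=I$ and write $\kappa_x=\kappa(x,0)$. Let $|x|,|y|\ge R$, and suppose the angle between $x$ and $y$ lies in $[\pi/4,3\pi/4]$. Let $\overline\kappa$ and $\underline\kappa$ be the largest and smallest of $\kappa_x$, $\kappa_y$ and $\kappa(x,y)$. Applying (6) to the three sides of the triangle $0,x,y$ gives
$$
\big|(\kappa_x-\kappa(x,y))\,x-(\kappa_y-\kappa(x,y))\,y\big|\le12\sqrt{\gamma\overline\kappa}.
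$$
Projecting onto $y^\perp$ and onto $x^\perp$ bounds each coefficient in absolute value by $17\sqrt{\gamma\overline\kappa}/R$. Hence $\overline\kappa-\underline\kappa\le34\sqrt{\gamma\overline\kappa}/R$, and
$$|\sqrt{\kappa_x}-\sqrt{\kappa_y}|\le34\sqrt\gamma/R.$$

Since $d\ge2$, any two vectors $x,x'$ make an angle in $[\pi/4,3\pi/4]$ with a common vector $y$ of length $R$. So $|\sqrt{\kappa_x}-\sqrt{\kappa_{x'}}|\le68\sqrt\gamma/R$ whenever $|x|,|x'|\ge R$. It follows that $\kappa_x=\kappa+O(1/|x|)$ at infinity, for some $\kappa\ge0$. By (6) with $y=0$, the function $S(x)-\kappa x$ is bounded. Since $S$ is unbounded, $\kappa>0$. ∎

### 4.4. Main rigidity theorem

**Theorem 10.** Under Assumption 1, a number $\gamma\in[0,\infty)$ is safe if and only if $\gamma\ge\beta$. In particular, a safe value exists if and only if the source is a log-Lipschitz perturbation of a Gaussian.

*Proof.* If $\gamma\ge\beta$, Proposition 5 shows that $\gamma I+C_\mu$ has no negative real eigenvalue. Its determinant is therefore nonnegative.

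Conversely, let $\gamma$ be safe. Propositions 7, 8 and 9 give a positive definite $A=\kappa B$ such that $S(x)-Ax$ is bounded. Then $\beta=b(A)=b(B)\le\gamma$. ∎

## 5. Invertibility of the flow matching transport map

### 5.1. Construction of a fold

A negative determinant in one step does not by itself produce bias. We need the full map to cover a set of positive target probability more than once.

**Proposition 11 (Stable triple covering).** Suppose $\gamma_k<\beta$ for some $1\le k<N$. Then there are $\pi\in\mathcal P$, an open ball $O\subset\Omega_\pi$, a compact set $K$ and $\delta>0$ with the following property. Let $\hat v$ be any field that is $C^1$ in $x$ and satisfies
$$|\hat v(x,t_j)-v(x,t_j)|\le\delta\qquad(x\in K,\ 0\le j<N).$$
Then every point of $O$ has at least three preimages under the Euler map of $\hat v$. Consequently, the estimator (1) built from $\hat v$ satisfies
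$$\mathbb E\,\hat I_n(f)\ge3\int f\pi$$
for every $n$ and every $f\ge0$ supported in $O$.

*Proof.* Take the last $k$ with $\gamma_k<\beta$. By Theorem 10 there is $\mu=\sum\mu_i\delta_{x_i}$ with $\det(\gamma_kI+C_\mu)<0$. Consider the target with atoms at $-(1-t_k)x_i/t_k$ and weights proportional to $\mu_i/p_0(x_i)$. For this target, $\mu$ is the law of $X_0$ given $X_{t_k}=0$. So (4) gives
$$
\det J_{\tau^k}(0)<0. \tag{15}
$$
Mollifying the atoms gives a smooth, compactly supported density $\nu$ for which (15) still holds.

We next add a broad background. For an unnormalized target density $h$ and $0<t<1$, formula (3) can be written as
$$
D_t(x)=\frac{\mathbb E[\zeta\, h(\zeta)]}{\mathbb E[h(\zeta)]},\qquad \zeta=\frac{x-(1-t)X_0}{t}.
$$
Because $\mathbb E|X_0|<\infty$, this also makes sense for $h=\nu+\varepsilon$, where it equals
$$
\frac{\mathbb E[\zeta\,\nu(\zeta)]+\varepsilon\,(x-(1-t)\mathbb EX_0)/t}{\mathbb E[\nu(\zeta)]+\varepsilon}.
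$$
Fix $\varepsilon>0$ so small that (15) persists. The expectations involving $\nu$ are bounded in $x$, so $x\cdot\tau^k(x)\ge c|x|^2-C|x|$ with $c>0$. Hence, for some $r$,
$$
x\cdot(\tau^k(x)-\tau^k(0))>0\quad\text{on }|x|=r. \tag{16}
$$

Let $\psi\ge0$ be smooth and positive exactly on the open unit ball, with $\psi(0)=1$. Put $h_L=\nu+\varepsilon\psi(\cdot/L)$. The functions $h_L$, $\nabla h_L$ and $\nabla(\zeta h_L(\zeta))$ are bounded uniformly in $L\ge1$. As $L\to\infty$, they converge locally uniformly to their counterparts for $\nu+\varepsilon$. By dominated convergence, each step $\tau^j$ with $j\ge1$ converges in $C^1_{\rm loc}$.

Take $\pi\propto h_L$ with $L$ large. Then (15) and (16) hold, $\Omega_\pi$ is the ball of radius $L$, and this ball contains $\tau^{N-1}\circ\dots\circ\tau^k(0)$.

By (16) and (D2), the degree of $\tau^k$ on $\{|x|<r\}$ is one at all values near $\tau^k(0)$. By (15), all such values have a preimage with negative determinant. By (D1), almost all of them have at least three preimages.

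The earlier steps are onto. Each later step has $\gamma_j\ge\beta>0$, so it is onto as well. By (4) and Proposition 5, each later step also satisfies $\theta\cdot AJ_{\tau^j}\theta>0$ for $\theta\ne0$, so it is a diffeomorphism. Thus $m_T\ge3$ almost everywhere on a nonempty open subset of $\Omega_\pi$.

Choose a regular value of $T$ in this subset with at least three preimages. Around three of them, take disjoint closed balls near which $T$ is a diffeomorphism. Let $K$ contain the unit neighborhoods of all Euler iterates of these balls. By uniform continuity, the Euler map of $\hat v$ tends to $T$ uniformly on the balls as $\delta\to0$. Now (D3) gives $O$ and $\delta$, and (2) gives the bound on the mean. ∎

### 5.2. Unbiasedness of the FM-ISQMC estimator

**Theorem 12.** Fix a source satisfying Assumption 1 and a grid. The following statements are equivalent.

1. The Euler map $T$ is injective for every $\pi\in\mathcal P$.
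2. For every $\pi\in\mathcal P$, the map $T$ is a $C^1$ diffeomorphism onto an open set containing $\Omega_\pi$.
3. The estimator (1) is unbiased for every $\pi\in\mathcal P$.
4. For every $1\le k<N$,
$$\frac{t_k(1-t_{k+1})}{t_{k+1}-t_k}\ge\beta.$$

*Proof.* Statement 2 implies statement 1, and by (2) it implies statement 3. By Proposition 11 with $\hat v=v$, each of statements 1 and 3 implies statement 4.

Assume statement 4, and let $1\le k<N$. The law of $X_0$ given $X_{t_k}=x$ has support $(x-t_k\overline\Omega_\pi)/(1-t_k)$. By (4) and Proposition 5, $\theta\cdot AJ_{\tau^k}(x)\theta>0$ for all $x$ and all $\theta\ne0$. The Jacobian is therefore nonsingular, and integration along segments shows that $\tau^k$ is injective. Steps with $t_{k+1}<1$ are onto, which settles the case $t_N<1$.

If $t_N=1$, then $\beta=0$ and the source is Gaussian. The last step is $D_{t_{N-1}}$. This is the mean of the law proportional to $e^{\eta\cdot z}\tilde\pi(z)$, where $\tilde\pi$ is $\pi$ times a Gaussian factor and $\eta$ is an invertible affine function of $x$. For $y\in\Omega_\pi$, the function
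$$\eta\mapsto\int e^{\eta\cdot(z-y)}\tilde\pi(z)\,dz$$
tends to infinity with $|\eta|$. At its minimizer the mean equals $y$. So the image of $T$ contains $\Omega_\pi$. ∎

Combining Theorem 12 with Proposition 4 gives the following.

**Corollary 13.**

1. On a grid with $t_N=1$, the statements of Theorem 12 hold if and only if the source is Gaussian.
2. They hold on some grid if and only if the source is a log-Lipschitz perturbation of a Gaussian.
3. Let $0<\beta<\infty$ and $0<\delta<1/2$. Among grids on which they hold, the least number of steps from $t_1=\delta$ to $t_N=1-\delta$ is
$$\left\lceil\frac{2\log((1-\delta)/\delta)}{\log(1+1/\beta)}\right\rceil .$$

**Remark 14 (Bounded learned fields).** For the logistic source, $S$ is bounded, so $\beta=\infty$ and Proposition 11 applies to every grid. A smooth cutoff of the exact field satisfies both its hypothesis and the boundedness assumption of [5]. The unbiasedness of FM-ISQMC therefore needs invertibility as a separate hypothesis, even for arbitrarily accurate fields.

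There is a classical remedy. If $\hat v$ is bounded and $C^1$, its Euler map differs from the identity by a bounded map, so it is proper and has degree one. The degree formula [13, 15] then gives $\int(g\circ T)\det J_T=\int g$ for $g\in C_c$. Thus removing the absolute value in (1) restores unbiasedness on every grid, for $\pi\in\mathcal P$ and continuous $f$. Some weights may then be negative.

## 6. Examples

### 6.1. Mixtures, products and heavy tails

*Gaussian mixtures.* Let the source be a finite Gaussian mixture with a common covariance, normalized to $I$. Let $\Delta$ be the diameter of the set of centers. Then $-Q(x)$ is the posterior mean of the center, and it approaches each extreme center in suitable directions. So $\omega=\Delta$, and
$$\Delta^2/64\le\beta\le\Delta^2/16.$$

For two components, $\beta=\Delta^2/16$ exactly. To see this, let the centers differ by $\Delta e_1$, so that $Q$ depends only on $x_1$. Choose $x_1,y_1$ with $Q(x)-Q(y)$ close to $\Delta e_1$, and a unit vector $\theta$ close to $e_1$ with $\theta_2\ne0$. Then choose $x_2-y_2$ so that $\theta\cdot(x-y)=-\frac12\theta\cdot(Q(x)-Q(y))$. The product in (5) approaches $-\Delta^2/4$.

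*Product sources.* Let $V(x)=\sum_j(x_j^2/2+\phi(x_j))$, where $\phi'$ is bounded and not constant. Then $\omega^2=d\,(\sup\phi'-\inf\phi')^2$. For fixed $\phi$ and $\delta\le1/4$, the step count in Corollary 13 has order $d\log(1/\delta)$. This holds even when $\phi$ is convex, although in one dimension such a source imposes no restriction on the steps.

*Student sources.* For a Student source with finite mean, $S$ is bounded and $\beta=\infty$. So on every grid, global injectivity fails for some target. This confirms the expectation expressed in [10].

### 6.2. The logistic source

Let $p_0(x)=\prod_je^{x_j}(1+e^{x_j})^{-2}$, and let $G$ be the componentwise logit, as in [5]. Formula (3) then defines a smooth field for every target with finite mean. We show that folding need not be confined to a small part of the cube.

**Theorem 15.** Fix a grid with $t_N=1$, and let $\varepsilon>0$. There are a measure $\pi_*$ with $d+1$ atoms and a set $E\subset(0,1)^d$ of volume greater than $1-\varepsilon$ such that every target sufficiently close to $\pi_*$ in the Wasserstein distance $W_1$ has the following properties.

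1. For every $u\in E$, the point $\tau(u)$ has at least $d!$ preimages under $\tau$.
2. The determinant $\det J_\tau$ is negative on half of $E$, by volume, and positive on the other half.

These targets include members of $\mathcal P$ and mixtures of $d+1$ Gaussians with a common covariance.

*Proof.* Start with equal atoms at $z_i=i\mathbf 1$ for $0\le i\le d$, where $\mathbf 1=(1,\dots,1)$. Each step before the last has the form $cx+\varphi(x)\mathbf 1$, with $c>0$ and $\varphi$ symmetric in the coordinates. It commutes with coordinate permutations and multiplies each difference $x_i-x_j$ by $c$.

The determinant of this step is $c^{d-1}(c+\mathbf 1\cdot\nabla\varphi)$. By (4), $\mathbf 1\cdot\nabla\varphi$ is a nonnegative multiple of $\operatorname{tr}C_\mu$. This trace is nonnegative because $V$ is convex. So $\Psi=\tau^{N-2}\circ\dots\circ\tau^0$ has positive determinant.

The last step is $\sum_iw_i(x)z_i$, where the $w_i$ are the posterior weights. Put
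$$t=t_{N-1},\qquad r=\frac t{1-t},\qquad c_i=1-e^{-ir},\qquad q_j=\frac1{1+e^{-x_j/(1-t)}}.$$
Direct substitution gives
$$
\frac{w_i}{w_0}=e^{-idr}\prod_{j=1}^d(1-c_iq_j)^{-2}
=e^{-idr}\Big(1+\sum_{l=1}^d(-c_i)^l\,\mathsf e_l(q)\Big)^{-2},
$$
where the $\mathsf e_l$ are the elementary symmetric polynomials. The matrix $((-c_i)^l)_{1\le i,l\le d}$ is invertible, since $c_1,\dots,c_d$ are distinct and nonzero. The Jacobian determinant of $(\mathsf e_1,\dots,\mathsf e_d)$ is $\pm\prod_{i<j}(q_i-q_j)$.

It follows that $W=(w_1,\dots,w_d)\circ\Psi\circ G$ is invariant under permutations. Its determinant is nonzero off the hyperplanes $u_i=u_j$, and it changes sign under each transposition.

Let $E$ be a compact, permutation-invariant subset of the open cube that avoids these hyperplanes and has volume greater than $1-\varepsilon$. Then $W$ has both stated properties. We claim that they persist for all maps $F$ in a $C^1$-neighborhood of $W$, taken over a compact neighborhood of $E$.

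The signs of the determinant clearly persist. By compactness, there are $\rho,\delta>0$ such that, for each $u\in E$, the closed balls of radius $\rho$ around the $d!$ permutations of $u$ satisfy three conditions: they are disjoint, $W$ is a diffeomorphism near each, and $|W-W(u)|\ge\delta$ on their boundaries. If $\sup|F-W|<\delta/2$, then (D3) gives a preimage of $F(u)$ in each ball. This proves the claim.

Now move $z_i$ to $i\mathbf 1+\eta e_i$ for $i\ge1$, keeping $z_0=0$. The matrix $Z_\eta$ with these columns has determinant
$$\eta^{d-1}\big(\eta+d(d+1)/2\big)>0\qquad(\eta>0).$$
The transport map of the new target is $Z_\eta W_\eta$, where $W_\eta\to W$ in $C^1_{\rm loc}$ as $\eta\to0$. Fix $\eta>0$ with $W_\eta$ in the neighborhood above, and call this target $\pi_*$.

For $x$ in a compact set, the integrands in (3) and their $x$-derivatives are uniformly Lipschitz in $z$ at each $t_0,\dots,t_{N-1}$. Hence $Z_\eta^{-1}\tau\to W_\eta$ in $C^1_{\rm loc}$ as $\pi\to\pi_*$ in $W_1$. So $Z_\eta^{-1}\tau$, and therefore $\tau$, has both properties for $\pi$ near $\pi_*$. ∎

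## 7. Conclusions

For $d\ge2$, one number attached to the source decides whether Euler flow matching is invertible, and FM-ISQMC unbiased, for every target. Gaussian sources allow all grids. Their log-Lipschitz perturbations allow early-stopped grids with steps up to an exact threshold, and all other sources allow none. With a logistic source, one should either certify invertibility for the field at hand or use a bounded field with the signed determinant.

These are worst-case statements, and the folding targets depend on the grid. They do not estimate the bias for a fixed target as the grid is refined. That estimate, the best lower constant in Proposition 4, and the corresponding criterion for higher-order solvers are not settled here.
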